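\documentclass[aps,pre,onecolumn,a4paper,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem*{Thinned}{Thinned Clustering}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Quantum density peak clustering of arbitrary data after random deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Density peak clustering evaluates quadratically many distances, and its known quantum speedups rely on the structure of the dataset.
In this work, we take any $n$ points, any symmetric dissimilarity and any kernel with $n^{o(1)}$-bit values, and delete each point independently with probability $p\in[1/n,1/2]$.
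We give a quantum algorithm that finds the exact cluster centres and outliers of the remaining points with $n^{3/2+o(1)}/\sqrt p$ expected distance queries.
It finds their exact clusters with $n^{3/2+o(1)}\min\{V/\sqrt p,\sqrt{1/p+\Gamma}\}$ expected queries, where $V$ is the number of distinct distance values and $\Gamma$ is the mean number of nearest-higher links changed by one further deletion.
The dependence on $n$, $p$ and $V\le\sqrt{pn}$ is optimal up to the factor $n^{o(1)}$, while classical algorithms need $\Omega(n^2)$ queries even for the centres.
The main tool is a Littlewood--Offord theorem for polytopes: with high probability, a random Boolean point that lies in a polytope is close to only $n^{o(1)}$ robustly independent facets.
\end{abstract}

\maketitle

\section{Introduction}

Quantum machine learning looks for data analysis tasks that quantum computers provably perform faster than classical ones.
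Such proofs often come with a promise about the data, such as a margin or a spectral gap.
In unsupervised learning these promises are hard to check, since the structure of the data is the very thing we are trying to discover.

Clustering is a good example.
A\"imeur, Brassard and Gambs \cite{ABG} studied it in a black-box model, where the cost is the number of queries to the distances between $n$ points.
Magano, Buffoni and Omar \cite{MBO} brought this model to density peak clustering (DPC) \cite{RL}, which gives every point a density and links it to its \emph{nearest-higher}, the closest point of greater density.
They decide whether two given points share a cluster with $\tO(n^{3/2}H)$ queries, where $H$ is the height of the resulting forest, but obtain no speedup for clustering all the points.
Sousa and Magano \cite{SM} cluster all the points with $\tO(n/\epsilon+n^{3/2})$ queries, provided that errors of size $\epsilon$ in the normalized densities leave the clusters unchanged.
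They also exhibit datasets that require $\epsilon=\Theta(1/n)$, on which their advantage disappears.

The obstacle is that two densities can be almost tied.
An adversary can arrange this, but one may hope that a little noise undoes the arrangement.
This is the viewpoint of smoothed analysis \cite{ST}, recently applied to quantum query complexity in Ref.~\cite{ACG}.
An early example of the effect is the majority function, which takes linearly many quantum queries in the worst case and about $\sqrt n$ on average \cite{AW}.
We consider a form of noise that makes sense for any kind of data, and that users can apply themselves.

\begin{Thinned}
Given an arbitrary dataset, delete each of its points independently with probability $p$. Return the output of DPC on the surviving points.
\end{Thinned}

We allow any symmetric dissimilarity, any kernel with $n^{o(1)}$-bit values, and any $1/n\le p\le1/2$.
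We prove that the exact centres and outliers of the thinned dataset can be found with
\begin{equation}
n^{2+o(1)}/\sqrt{pn}
\end{equation}
expected quantum queries.
In other words, on \emph{every} dataset the speedup is essentially the square root of the number of deleted points.
Losing $\sqrt n$ points gives the exponent $7/4$, and losing one percent gives $3/2$.

Assigning the survivors to clusters costs at most a further factor $V$, the number of distinct distances that have to be told apart.
This covers Hamming distances and hop counts exactly, and real distances to any chosen resolution.
For unrounded real distances we prove the bound $n^{3/2+o(1)}\sqrt{1/p+\Gamma}$, where $\Gamma$ is the mean number of links that change when one more point is deleted.
Thus exact DPC has a polynomial speedup as soon as $pn\ge n^{c}$ and $\Gamma\le n^{1-c}$ for some $c>0$.
We also prove a matching quantum lower bound $\Omega(Vn^{3/2}/\sqrt p)$ for $V\le\sqrt{pn}$, which shows that the assignment step does need some condition.
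Classical algorithms need $\Omega(n^2)$ queries for every such $p$.

Thinning does not remove all near-ties, and a point may still be almost tied with very many others.
The heart of the proof is that the near-ties that matter are almost linearly dependent.
We can therefore resolve a few of them directly and obtain the others by regression.
Geometrically, this says that a random point of a polytope is not close to many independent facets.
The probability of being close to \emph{some} facet was bounded by Nazarov \cite{Naz} for Gaussian points, and by Kane \cite{Kane} and O'Donnell, Servedio and Tan \cite{OST} for Boolean points.
For Gaussian variables, Ota \cite{Ota} bounds the diameter of the set of near-maximizers, and Shen \cite{Shen} bounds the probability of many near-maxima under conditions on the covariance.
We need a statement for biased bits and arbitrary integer coefficients, where Gaussian approximation is unavailable.

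Section \ref{sec:pre} collects the tools we use, and Section \ref{sec:dpc} defines the clustering problem precisely.
Section \ref{sec:alg} presents the algorithm, whose cost depends on the rank of the near-ties and on the margins of the comparisons.
These are bounded in Sections \ref{sec:rank} and \ref{sec:margin}, leading to our main result, Claim \ref{cl:main}.
Section \ref{sec:lower} proves the lower bounds and Section \ref{sec:end} concludes.
Cited results are labelled as theorems.
Our own results are labelled as claims, and each is proved in the text that precedes it.

\section{Preliminaries}\label{sec:pre}

\subsection{Data model}

The dataset $x_1,\dots,x_n$ is accessed through an oracle that maps $(i,j)$ to $\dist(x_i,x_j)$ and may be queried in superposition.
The distance only has to be non-negative and symmetric.
As in Refs.~\cite{ABG,MBO,SM}, we count queries and do not charge for other computation.

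The survivors are described by a string $z\in\{0,1\}^n$ that is known to the algorithm.
Its bits are independent of each other and of the dataset, and each is $0$ with probability $p\in[1/n,1/2]$.
We write $\mu$ for the law of $z$.

After rescaling, the kernel $\chi$ takes values in $\{0,1,\dots,2^q\}$, where $1\le q=n^{o(1)}$.
This includes the step kernel and the Gaussian kernel evaluated to $q$ bits.
We assume that $n$ is large and put $\lambda=\lceil\log_2n\rceil$.
The notation $\tO$ hides powers of $q$ and $\lambda$, and $|\cdot|$ is the Euclidean norm.

For $v\in\mathbb R^n$ and $t>0$, define
\begin{equation}
N_t(v)=\Big(\sum_l\min\{1,v_l^2/t^2\}\Big)^{1/2}.
\end{equation}
This quantity satisfies the triangle inequality and is at most $\sqrt n$.
Moreover, $N_{t/c}(v)=N_t(cv)\le\max\{1,c\}N_t(v)$ for $c>0$.

\subsection{Quantum subroutines}

\begin{theorem}\label{th:quantum}
Each of the following can be done with failure probability $n^{-10}$.
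\begin{enumerate}
\item[(a)] Find the minimum of $n$ values with $\tO(\sqrt n)$ queries \cite{DH}.
\item[(b)] List all $s$ marked items among $n$ with $\tO(\sqrt{n(s+1)})$ queries. For $y\in[0,1]^n$, approximate $1+\sum_ly_l$ within a factor $2$ with $\tO(\sqrt n)$ queries \cite{BHMT}.
\item[(c)] Estimate, within $\epsilon$, the mean of a list whose standard deviation is at most $\sigma$, with $\tO(1+\sigma/\epsilon)$ queries, for $\sigma/\epsilon\le n^{\OO(1)}$ \cite{Mon}.
\item[(d)] For $A\in\mathbb R^{k\times n}$, find a matrix $G$ with $\frac12AA^\top\preceq G\preceq2AA^\top$, with $\tO(\sqrt{nk})$ queries to columns of $A$ \cite{AG}.
\end{enumerate}
\end{theorem}

\subsection{Probabilistic tools}

\begin{theorem}\label{th:prob}
The following hold with absolute constants.
\begin{enumerate}
\item[(a)] Let $\xi_1,\dots,\xi_n$ be independent integer random variables, none with an atom larger than $1-\sigma$. Then $\ip v\xi$ falls in a given interval of length $t$ with probability $\OO(1/(\sqrt\sigma N_t(v)))$ \cite{Ess}.
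\item[(b)] Flip each bit of a uniform Boolean string independently with probability $\epsilon$. Membership in a given intersection of at most $n$ halfspaces changes with probability $\OO(\sqrt{\epsilon\lambda})$ \cite{Kane}.
\item[(c)] If $\Pi$ is an orthogonal projection of rank $k$ and $\xi$ is a uniform sign vector, then $|\Pi\xi|\le\sqrt k/2$ with probability at most $2e^{-\Omega(k)}$ (Hanson--Wright inequality \cite{RV}).
\end{enumerate}
\end{theorem}

Entropies and divergences are in natural units.
We use the chain rule, Pinsker's inequality, and the following case of the variational formula: for any event $E$ and any $\Lambda>1$,
\begin{equation}\label{eq:dv}
\PP(E)\ln\Lambda\le\KL(\PP\|\QQ)+\Lambda\,\QQ(E).
\end{equation}
Also, let $Z$ be a random string, and let the independent set $U$ contain each coordinate with probability $\tau$. Then
\begin{equation}\label{eq:shearer}
\E_U\,\KL(Z_U\|\mu_U)\le\tau\,\KL(Z\|\mu).
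\end{equation}
This form of Shearer's inequality follows by expanding both sides with the chain rule.
Indeed, $\mu$ is a product measure, and conditioning on fewer earlier coordinates can only decrease each term.

\section{Density peak clustering}\label{sec:dpc}

Put $\chi_{il}=\chi(\dist(x_i,x_l))$.
The density of $x_i$ in the thinned dataset is $\rho_i=\sum_lz_l\chi_{il}$.
We mostly work with differences of densities,
\begin{equation}
g_{ij}=\rho_j-\rho_i=\ip{v_{ij}}z,\qquad v_{ij}=(\chi_{jl}-\chi_{il})_{l=1}^n .
\end{equation}

DPC has two thresholds, $\delta_c$ and $\rho_c$.
The \emph{candidates} of $i$ are the indices $j\ne i$ with $\dist(x_i,x_j)\le\delta_c$.
We order them by $\varphi(\dist(x_i,x_j))$, where $\varphi$ is a non-decreasing \emph{rounding} function.
Ties are broken by a uniformly random ordering of the indices, drawn by the algorithm.
The \emph{link} $h_i(z)$ is the first surviving candidate $j$ with $g_{ij}>0$.

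A survivor without a link is a \emph{root}, or cluster centre, if $\rho_i>\rho_c$, and an \emph{outlier} otherwise.
The links form a forest, and the trees of the roots are the clusters.
When $\varphi$ is the identity, this is the usual DPC \cite{RL,MBO}.
Rounding never affects the densities, the roots or the outliers.
Keeping the centres exact while approximating the links is a relaxation already used classically \cite{AH}.

Two parameters appear in our bounds.
The first, $V\ge1$, is an upper bound on the number of values that $\varphi(\dist(x_i,x_j))$ takes on the candidates of any one point.
The second is the average sensitivity of the forest, in the spirit of Ref.~\cite{VY}:
\begin{equation}
\Gamma=\frac1n\sum_l\sum_{i\ne l}\Pr\big[z_i=z_l=1\text{ and deleting $x_l$ changes }h_i\big].
\end{equation}
Gaining or losing a link counts as a change. Note that $\Gamma\le n$ always.

\section{Quantum algorithm}\label{sec:alg}

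\subsection{Estimating sums}

We can estimate $\sum_lv_l$ within $t$ using
\begin{equation}\label{eq:est}
\tO\big(\sqrt n\,(1+N_t(v))\big)
\end{equation}
queries to $v$, without knowing $N_t(v)$ in advance.
First approximate $1+N_t(v)^2$ by Theorem \ref{th:quantum}(b).
Then list the entries with $|v_l|>t$, of which there are at most $N_t(v)^2$.
With these replaced by zero, the list has standard deviation at most $tN_t(v)/\sqrt n$, and Theorem \ref{th:quantum}(c) gives its mean within $t/n$.

To estimate $\ip vz$ we first set the deleted coordinates to zero, which cannot increase $N_t$.
We do the same in the regression below, so deleted points are never queried.

\subsection{Regression}

We need a version of the uniform sampling lemma of Cohen \emph{et al.} \cite{CLM}.
Let $A\in\mathbb R^{k\times n}$, let $S$ contain each column independently with probability $\sigma$, and put $K=t^2I+A_SA_S^\top$.
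Then, with probability at least $3/4$,
\begin{equation}\label{eq:lev}
N_t(c^\top A)^2\le\frac{8k}\sigma\max\{1,c^\top Kc/t^2\}\qquad\text{for all }c\in\mathbb R^k .
\end{equation}
To see this, let $a_l$ be the $l$th column.
Put $y_l=a_l^\top K_{-l}^{-1}a_l$, where $K_{-l}$ is built from $S\setminus\{l\}$.
Then $y_l$ is independent of the event $l\in S$, and on that event $a_l^\top K^{-1}a_l=y_l/(1+y_l)$.
Hence
\[
\E\sum_l\min\{1,a_l^\top K^{-1}a_l\}\le2\sum_l\E\frac{y_l}{1+y_l}=\frac2\sigma\,\E\sum_{l\in S}a_l^\top K^{-1}a_l\le\frac{2k}\sigma .
\]
Now \eqref{eq:lev} follows from Markov's inequality and $\ip c{a_l}^2\le(c^\top Kc)(a_l^\top K^{-1}a_l)$.

Given vectors $v_0,\dots,v_s$ and a number $R'\ge1$, our regression routine looks for coefficients $c$ with
\begin{equation}\label{eq:regout}
|c|\le4,\qquad N_t\Big(v_0-\sum_{b\ge1}c_bv_b\Big)=\OO(\sqrt{s+1}\,R').
\end{equation}
It takes the vectors as the rows of $A$, samples $S$ with $\sigma=1/(4R'^2)$, and approximates $K$ by Theorem \ref{th:quantum}(d).
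It minimizes the approximate quadratic form over vectors $(1,-c)$, and checks \eqref{eq:regout} by Theorem \ref{th:quantum}(b).
After $\OO(\lambda)$ unsuccessful attempts it reports failure.
The cost is $\tO((s+1)^{3/2}\sqrt n)$ queries.

Except with probability $n^{-9}$, the routine succeeds whenever there is a $c^*$ with
\begin{equation}\label{eq:regin}
|c^*|\le1,\qquad N_t\Big(v_0-\sum_{b\ge1}c^*_bv_b\Big)\le R'.
\end{equation}
Indeed, by Markov's inequality this residual has norm below $t$ on $S$ with probability at least $3/4$.
In that case the form $K$ is at most $3t^2$ at $(1,-c^*)$, and so at most $12t^2$ at the computed vector.
If \eqref{eq:lev} also holds, we get \eqref{eq:regout}.
Each attempt thus succeeds with probability at least $1/2$.

\subsection{Finding the links}

The algorithm has two parameters, $2\le k\le n$ and $R\ge1$.
Put $T=Ck^2(q+\lambda)$ for a large integer constant $C$, and $R'=T\sqrt kR+1$.
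A \emph{level} is a power of two $t$ between $1/4$ and $2^{q+\lambda}$.

For each level we keep a graph $G_t$ on the survivors, initially empty.
An edge $ij$ of $G_t$ carries an estimate of $g_{ij}$ within $t/(2\lambda)$.
We call $i$ and $j$ \emph{joined} at level $t$ if $G_t$ has a path of at most $2\lambda$ edges between them.
Such a path confines $g_{ij}$ to a known interval of radius $t$, and at level $1/4$ it determines the integer $g_{ij}$.

We process the survivors one at a time.
For survivor $i$ we start an empty \emph{basis} at each level, and repeat the following steps.
\begin{enumerate}
\item By minimum finding, locate the first surviving candidate $j$ for which the stored estimates do not imply $g_{ij}\le0$. If there is none, $i$ has no link. If they imply $g_{ij}>0$, then $h_i=j$. In both cases we are done with $i$.
\item Otherwise, let $t$ be the largest level at which $i$ and $j$ are not joined, and put $t'=t/(10\lambda T)$. Regress $v_{ij}$, at scale $t$, on the vectors $v_{ib}$ with $b$ in the basis of level $t$.
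\item If the regression succeeds, estimate the sum of the residual within $t'$, and combine it with the stored estimates of the $g_{ib}$. If it fails, estimate $g_{ij}$ directly within $t'$, and add $j$ to the basis.
\item Add the edge $ij$ to $G_t$, labelled with the resulting estimate.
\end{enumerate}
If a basis grows beyond $T$ elements, or if $n^2$ queries have been made, we instead read all the distances between survivors.
The error in step 4 is at most $(4\sqrt T+1)t'\le t/(2\lambda)$.
So the links are correct unless a subroutine fails.

To count the iterations we use the greedy spanner argument \cite{ADD}.
An edge is added only between vertices that are not joined, so $G_t$ has no cycle of length at most $2\lambda+1$.
A graph with $2n$ edges has a subgraph of minimum degree three, and hence contains such a cycle.
Thus every $G_t$ has fewer than $2n$ edges, and there are $\tO(n)$ iterations in total.
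Apart from the direct estimates, each costs $\tO(k^{\OO(1)}R\sqrt n)$ queries.

Let $\mathcal P_i$ be the set of surviving candidates up to and including $h_i$, or all of them if $i$ has no link.
In step 2 we have $j\in\mathcal P_i$ and
\begin{equation}\label{eq:close}
\max\{1,|g_{ij}|\}\le4t,
\end{equation}
because either $t$ is the top level or the interval at level $2t$ contains zero.
Define the \emph{difficulty} of $i$, an inverse margin, as
\begin{equation}
D_i=\max_{j\in\mathcal P_i}N_{\max\{1,|g_{ij}|\}}(v_{ij}),
\end{equation}
with $D_i=0$ if $\mathcal P_i$ is empty.
By \eqref{eq:est} and \eqref{eq:close}, a direct estimate costs $\tO(T\sqrt n(1+D_i))$ queries.

It remains to bound the size of the bases.
Call the input \emph{$(k,R)$-regular} if the following holds for every survivor $i$ and every level $t$:
for any $k$ indices $j\in\mathcal P_i\setminus\{h_i\}$ with $|g_{ij}|\le4t$, some unit vector $c$ satisfies $N_t(\sum_jc_jv_{ij})\le R$.

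Suppose that on a regular input some basis contains $T$ elements other than $h_i$, and consider their vectors.
Take any $k$ of them and divide their relation by its largest coefficient.
This writes one of them as a combination of the other $k-1$, with coefficients in $[-1,1]$, plus a residual with $N_t\le\sqrt kR$.
By averaging, a single set of $k-1$ vectors represents in this way at least $\binom Tk/\binom T{k-1}=(T-k+1)/k$ others.
Let $y_1,y_2,\ldots\in[-1,1]^{k-1}$ be the coefficient vectors of the latter, in the order in which they entered the basis.

Put $\epsilon=2^{-q}n^{-2}$ and $K_s=\epsilon^2I+\sum_{b\le s}y_by_b^\top$.
Each time $y_s^\top K_{s-1}^{-1}y_s>1$, the determinant at least doubles, and in total it grows by a factor at most $(1+n/\epsilon^2)^k$.
By the choice of $T$, some $s$ therefore has $y_s^\top K_{s-1}^{-1}y_s\le1$.
This means that $y_s=\sum_{b<s}c^*_by_b+\epsilon e$ with $|c^*|^2+|e|^2\le1$.

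Subtract from the $s$th represented vector the combination of the earlier ones with coefficients $c^*$.
What remains is a sum of at most $T$ residuals, each with $N_t\le\sqrt kR$, and of a vector with entries at most $\sqrt k/n^2$.
So \eqref{eq:regin} holds, and the $s$th vector would not have entered the basis.
This contradiction shows that no basis exceeds $T$ elements, and we have proved the following.

\begin{claim}\label{cl:alg}
On every input, with probability at least $1-n^{-5}$ the algorithm finds all links and, if the input is $(k,R)$-regular, makes
\[
\tO\Big(k^{\OO(1)}\sqrt n\,\Big(nR+\sum_{i:\,z_i=1}D_i\Big)\Big)
\]
queries. It never makes more than $\OO(n^2)$ queries.
\end{claim}

\section{Rank of near-ties}\label{sec:rank}

We now show that thinning makes every dataset regular.
The argument is about polytopes and does not refer to clustering.

Consider at most $n$ constraints $\ip{v_j}z\le\theta_j$, where the $v_j\in\mathbb Z^n$ have entries of absolute value at most $2^q$, and fix $t>0$.
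A constraint is \emph{tight} at $z$ if $\theta_j-t\le\ip{v_j}z\le\theta_j$.
A set of constraints is \emph{$R$-independent} if $N_t(\sum_jc_jv_j)>R$ for every unit vector $c$ supported on it.
Let $W$ be the set of strings $z$ that satisfy all the constraints and at which some $R$-independent set of $k$ constraints is tight.
For each $z\in W$, fix such a set $\mathcal T(z)$.

We will show that $\mu(W)<n^{-10}$ for the following parameters:
\begin{gather*}
\Lambda=\big\lceil e^{C_1(\ln n)^{2/3}}\big\rceil,\qquad \tau=\Lambda^{-3},\qquad\gamma=\Lambda^{-8},\qquad \bar q=\lceil\ln(2^{q+1}n+1)\rceil,\\
F=4\bar q/\gamma,\qquad M_0=\lceil2F/c_0\rceil,\qquad M=\Lambda(M_0+F),\qquad r=M\bar q/\gamma^2,\\
k=C_2r\bar q,\qquad R=300k\sqrt{M/(p\tau)} .
\end{gather*}
The absolute constants $c_0$ and $C_2$ are chosen in Section \ref{sec:rising}, and $C_1$ is chosen last.

Suppose instead that $\mu(W)\ge n^{-10}$.
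We will construct local moves whose effects on many tight constraints are almost orthogonal.
Convexity then makes a random element of $W$ too predictable for a set of this measure.
We twice use the pinning argument of Montanari \cite{Mont} and Raghavendra and Tan \cite{RT}, which removes correlations by conditioning on a few random samples.

\subsection{Pinning tight constraints}

Draw $Z$ from $\mu$ conditioned on $W$, and draw $J_1,J_2,\dots$ independently and uniformly from $\mathcal T(Z)$.
By exchangeability,
\[
I(J_{a+1};J_{a+2}\mid J_1,\dots,J_a)=H(J_{a+1}\mid J_1,\dots,J_a)-H(J_{a+2}\mid J_1,\dots,J_{a+1}).
\]
These non-negative terms sum to at most $\ln n$, while $\sum_{a\le\Lambda}1/a\ge\ln\Lambda$.
So we can fix $1\le a\le\Lambda$ such that, writing $B=(J_1,\dots,J_a)$, $J=J_{a+1}$ and $J'=J_{a+2}$,
\begin{equation}\label{eq:pin1}
I(J;J'\mid B)\le\frac{\ln n}{a\ln\Lambda}.
\end{equation}
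Let $\pi_B$ be the law of $J$ given $B$.

Independently, form disjoint \emph{blocks} $U_1,\dots,U_M$.
Each coordinate independently goes into each block with probability $\tau/M$, and into none with probability $1-\tau$.
Let $U$ be the union of the blocks, and let $Z_b$ be the restriction of $Z$ to $U_b$.

Call this joint law $\PP$.
We compare it with a law $\QQ$ under which $B$ and the blocks are distributed as before, $J$ and $J'$ are independent draws from $\pi_B$, and $Z\sim\mu$ is independent of all of these.
The divergence $\KL(\PP\|\QQ)$ of the indicated variables is at most
\begin{align}
&(a+10)\ln n&&\text{for }(B,\text{blocks},Z),\label{eq:kl1}\\
&13\Lambda^{-2}\ln n=o(1)&&\text{for }(B,J,\text{blocks},Z_U),\label{eq:kl2}\\
&2\ln n/(a\ln\Lambda)&&\text{for }(B,J,J',\text{blocks},Z_U).\label{eq:kl3}
\end{align}
Indeed, $\KL(Z\|\mu)\le10\ln n$, and conditioning on one index adds at most $\ln n$ on average.
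This gives \eqref{eq:kl1}.
By \eqref{eq:shearer}, the average divergence of $Z_U$ given $B,J,J'$ and the blocks is at most $\tau(a+12)\ln n$.
This gives \eqref{eq:kl2} and, together with \eqref{eq:pin1}, gives \eqref{eq:kl3}.

All further random objects are generated from $(B,\text{blocks},Z_U)$ by the same rule under both laws.
Adjoining them therefore preserves the three bounds.

\subsection{Decorrelated moves}

Let $Y_j=(\ip{v_j}{Z_b})_{b\le M}$ be the vector of block sums of constraint $j$.
Each of its entries takes at most $e^{\bar q}$ values.
Draw further indices $I_1,I_2,\dots$ independently from $\pi_B$, and let
\[
\mathcal E=(B,\ \text{blocks},\ I_1,\dots,I_{a'},\ Y_{I_1},\dots,Y_{I_{a'}}).
\]
Under $\QQ$, the entropy $H(Y_J\mid\mathcal E,J)$ lies in $[0,M\bar q]$.
When $a'$ increases by one, it drops by $I(Y_J;Y_{J'}\mid\mathcal E,J,J')$.
So we can fix $a'<r$ such that
\begin{equation}\label{eq:pin2}
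I_\QQ(Y_J;Y_{J'}\mid\mathcal E,J,J')\le M\bar q/r=\gamma^2 .
\end{equation}

Independently for each block, draw $Z'_b$ from $\mu_{U_b}$ conditioned on having the same block sums as $Z_b$ for $I_1,\dots,I_{a'}$.
Replacing $Z_b$ by $Z'_b$ changes constraint $j$ by
\[
\Delta_{jb}=\ip{v_j}{Z'_b-Z_b}.
\]
Under $\QQ$ and given $\mathcal E$, the strings $Z_b,Z'_b$ $(b\le M)$ are all independent, and $Z_b$ has the same law as $Z'_b$.
Hence, given also $J$, the $\Delta_{Jb}$ are independent and symmetric.

For a set $S$ of blocks, let $\Delta_j^S=(\Delta_{jb})_{b\in S}$.
Let $u_j^S=\Delta^S_j/|\Delta^S_j|$, or $0$ if $\Delta_j^S=0$.
Call $b\in S$ \emph{heavy} if $w_b:=\E_\QQ[(u^S_{Jb})^2\mid\mathcal E]>\gamma$.
Consider the potential $\E_\QQ[\ln(1+|\Delta_J^S|^2)\mid\mathcal E]$, which lies in $[0,2\bar q]$ and is monotone in $S$.
Since the $\Delta_{jb}$ are integers, removing $b$ from $S$ lowers it by at least $w_b/2$.

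Draw an independent uniform permutation of the blocks, and remove the blocks in rounds $s=0,1,\dots,M-M_0-F$.
In round $s$, we first remove heavy blocks one at a time, by a fixed rule, until none is heavy.
We call the remaining set $S_s$.
We then remove the block of $S_s$ that comes first in the permutation.
By the potential, at most $F$ blocks are ever removed for being heavy.
Therefore $|S_s|\le M-s$, and $S_s$ contains all but at most $F$ of the last $M_0$ blocks of the permutation.
The whole process depends only on $\mathcal E$ and the permutation.

Fix a round, and write $S=S_s$ and $u_j=u_j^S$.
Call $j,j'$ \emph{correlated} if $|\ip{u_j}{u_{j'}}|>\Lambda^{-2}$.
If $u_J$ and $u_{J'}$ were independent under $\QQ$ given $\mathcal E$ and $S$, their symmetric signs would give
$\E\ip{u_J}{u_{J'}}^2=\E\sum_bw_b^2\le\gamma$.
By \eqref{eq:pin2}, applied to both $Z$ and $Z'$, and by Pinsker's inequality, the true expectation differs from this by at most $\gamma$.
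So $J,J'$ are correlated with $\QQ$-probability at most $2\gamma\Lambda^4=2\Lambda^{-4}$.
Now \eqref{eq:dv} and \eqref{eq:kl3} give
\begin{equation}\label{eq:corr}
\PP(J,J'\text{ correlated})\le\beta:=\frac{3\ln n}{a(\ln\Lambda)^2}.
\end{equation}

\subsection{Rising constraints}\label{sec:rising}

Call a constraint $j$ \emph{rising} if
\begin{equation}\label{eq:rising}
\sum_{b\in S}\Delta_{jb}\ \ge\ \tfrac12|\Delta_j^S|\ \ge\ 4t .
\end{equation}
We show that $J$ is rising with constant probability.
This is where $R$-independence is used.

The pair $(B,J)$ has the same law under $\QQ$ as under $\PP$.
Under $\QQ$ we may therefore generate it together with an $R$-independent set $\mathcal T$, from which $J$ is drawn uniformly, independently of $Z$ and of the blocks.
Condition on $B$, $\mathcal T$ and $I_1,\dots,I_{a'}$.
Let $A$ be the matrix with rows $v_j$, $j\in\mathcal T$, and fix a block $b$.

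Suppose first that $Z'_b$ is drawn from $\mu_{U_b}$ without any conditioning.
Then $Z'_b-Z_b$ consists of uniform signs on a random set $S'$, which contains each coordinate with probability $2p(1-p)\tau/M\ge p\tau/M$.
We can couple $S'$ to contain $k$ independent samples of rate $p\tau/(Mk)$.
Except with probability $4^{-k}$, one of them satisfies \eqref{eq:lev}.
By the choice of $R$, it then follows that $|c^\top A_{S'}|>100t$ for every unit vector $c$.

Given this, suppose that $k'$ specified rows all have $|\Delta_{jb}|<8t$.
Then the projection of the sign vector onto the $k'$-dimensional span of these rows of $A_{S'}$ has norm below $0.08\sqrt{k'}$.
By Theorem \ref{th:prob}(c), this has probability at most $2e^{-\Omega(k')}$.
Let $\mathcal D$ be the event that fewer than $2c_0k$ rows have $|\Delta_{jb}|\ge8t$.
For a small absolute constant $c_0$, a union bound over sets of rows shows that $\mathcal D$ has probability $e^{-\Omega(k)}$.

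Now restore the conditioning.
The $a'$ block sums take at most $e^{r\bar q}$ joint values.
The values with probability below $e^{-r\bar q}/10$ have total probability at most $1/10$.
On the others, conditioning multiplies probabilities by at most $10e^{r\bar q}$.
Thus $\QQ(\mathcal D)\le1/10+10e^{r\bar q}e^{-\Omega(k)}\le1/2$ when $C_2$ is large.
Consequently $\QQ(|\Delta_{Jb}|\ge8t)\ge c_0$.

It follows that, with probability at least $c_0-F/M_0\ge c_0/2$, more than $F$ of the last $M_0$ blocks have $|\Delta_{Jb}|\ge8t$.
In that case $|\Delta_J^S|\ge8t$.
Given $S$ and the magnitudes of the $\Delta_{Jb}$, their signs are uniform.
The Paley--Zygmund inequality therefore gives the first inequality of \eqref{eq:rising} with conditional probability at least $3/32$.
By \eqref{eq:kl2} and Pinsker's inequality,
\begin{equation}\label{eq:good}
\PP(J\text{ rising})\ge c_1:=c_0/32 .
\end{equation}

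\subsection{The conditional mean}

From now on we work under $\PP$.
Given all the other variables, $J$ and $J'$ are independent and uniform in $\mathcal T(Z)$.
By \eqref{eq:corr} and \eqref{eq:good}, two things hold together with probability at least $c_1/4$.
A fraction at least $c_1/2$ of $\mathcal T(Z)$ is rising, and a fraction at most $4\beta/c_1$ of its ordered pairs, including the diagonal, is correlated.
On this event, Tur\'an's theorem gives a set $\mathcal I\subseteq\mathcal T(Z)$ of at least $c_1^3/(16\beta)$ rising constraints, no two of which are correlated.

Toss fair signs $\omega_1,\dots,\omega_M$, and put $Z_b^{\omega_b}=Z_b$ and $Z_b^{-\omega_b}=Z'_b$.
Let $\mathcal F$ consist of $\mathcal E$, the pairs $(Z_b^+,Z_b^-)$, and the coordinates of $Z$ outside $U$.
Then $\mathcal F$ and $\omega$ determine $Z$.
For $b\in S$, let $m_b$ be the conditional mean of $\omega_b$ given $\mathcal F$ and the signs outside $S$.
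Put $y_b=\omega_bm_b$.

Let $\bar Z$ be the conditional mean of $Z$ given the same information.
Every string in $W$ satisfies all the constraints, so $\bar Z$ does too.
For a constraint $j$ that is tight at $Z$, we thus have
\[
t\ \ge\ \ip{v_j}{\bar Z-Z}=\frac12\sum_{b\in S}(1-y_b)\Delta_{jb}.
\]
If $j$ is also rising, this gives $\ip{u_j}y\ge1/4$.
Summing over $\mathcal I$ and using the Cauchy--Schwarz inequality,
\[
|\mathcal I|^2/16\le|y|^2\big(|\mathcal I|+|\mathcal I|^2\Lambda^{-2}\big).
\]
Since $\Lambda^{-2}\le\beta$, we conclude that, in every round,
\begin{equation}\label{eq:fisher}
\E\sum_{b\in S_s}m_b^2\ge c_2/\beta
\end{equation}
for an absolute constant $c_2>0$.

On the other hand, under $\QQ$ the signs $\omega$ are uniform given $\mathcal F$.
By \eqref{eq:kl1}, their average divergence from uniform under $\PP$, given $\mathcal F$, is at most $(a+10)\ln n$.
Apply the chain rule to the signs, in the order in which their blocks are removed.
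A sign with conditional mean $m$ contributes at least $m^2/2$.
The last block removed in round $s$ is uniform in $S_s$, given the earlier removals, $\mathcal F$ and $\omega$.
Keeping only these contributions and using \eqref{eq:fisher},
\[
11a\ln n\ \ge\ \sum_{s=0}^{M-M_0-F}\frac{c_2}{2\beta(M-s)}\ \ge\ \frac{c_2\ln\Lambda}{2\beta}\ =\ \frac{c_2\,a(\ln\Lambda)^3}{6\ln n}.
\]
This is false when $C_1$ is large, which proves the following.

\begin{claim}\label{cl:rank}
Let $1\le q=n^{o(1)}$ and $1/n\le p\le1/2$.
There are $k$ and $R$, with $k$ and $R\sqrt p$ both at most $q^{\OO(1)}e^{\OO((\ln n)^{2/3})}$, such that the following holds.
Take at most $n$ linear constraints on $\{0,1\}^n$ with integer coefficients bounded by $2^q$, and any $t>0$.
The probability that $z\sim\mu$ satisfies all of them, and that an $R$-independent set of $k$ of them is tight at $z$, is less than $n^{-10}$.
\end{claim}

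To apply this to DPC, fix the tie-breaking order, a point $i$, a level $t$, and an initial segment of the candidates of $i$.
For each $j$ in the segment, take the constraint
\begin{equation}\label{eq:half}
\ip{v_{ij}}z+2^qn\,z_j\le2^qn .
\end{equation}
It holds automatically if $j$ is deleted, and it reads $g_{ij}\le0$ if $j$ survives.
Apply Claim \ref{cl:rank} with $q+\lambda+1$ bits and tolerance $4t$, and take a union bound over $i$, $t$ and the segment.
This covers in particular the segment of all candidates preceding $h_i$, whose constraints are satisfied.
The second term in \eqref{eq:half} changes a combination of $k$ constraints in only $k$ coordinates.
Hence, with probability at least $1-n^{-7}$, the thinned dataset is $(k,4R+\sqrt k)$-regular.

\section{Size of margins}\label{sec:margin}

We now bound the difficulties, by showing that a difficult point has an unstable link.
Fix $i$ and condition on $z_i=1$.
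Let $z^\epsilon$ be obtained by resampling each other bit of $z$ independently with probability $\epsilon$, and put
\[
\mathrm{NS}_i(\epsilon)=\Pr[h_i(z)\ne h_i(z^\epsilon)].
\]
Let $D\ge\lambda/\sqrt p$, and let $\epsilon=C/(pD^2)$ for a large constant $C$.

Consider a fixed vector $v$ with $N_t(v)\ge D/2$.
The increment $\ip v{z^\epsilon-z}$ is symmetric.
By Theorem \ref{th:prob}(a), it therefore exceeds $t$ with probability at least $2/5$.
Let $W'$ be the set of strings $z$ given which this probability is below $1/5$.
The increment depends on $z$ only through the resampled bits.
If $W'$ had probability at least $n^{-10}$, then by \eqref{eq:shearer} conditioning on $W'$ would change the law of the increment by a divergence of at most $10\epsilon\ln n=o(1)$.
This contradicts Pinsker's inequality, so $W'$ has probability below $n^{-10}$.
We discard these exceptional sets for all $v=\pm v_{ij}$ and all levels $t$.

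If $D_i>D$, there are $j\in\mathcal P_i$ and a level $t$ with $|g_{ij}|\le t$ and $N_t(v_{ij})\ge D/2$.
If $j=h_i$, lowering $g_{ij}$ by more than $t$ changes the link.
Otherwise, raising $g_{ij}$ by more than $t$ changes the link, provided that $j$ still survives.
In both cases the link changes with probability at least $1/5-\epsilon\ge1/6$.
Thus
\begin{equation}\label{eq:tail}
\Pr[D_i>D]\le6\,\mathrm{NS}_i\big(C/(pD^2)\big)+n^{-8}.
\end{equation}
We bound the right-hand side in two ways.

First, let $\Gamma_i$ be the expected number of $l\ne i$ for which the two values of $z_l$ give different links $h_i$.
Then $\sum_i\Gamma_i=n\Gamma/(1-p)^2\le4n\Gamma$.
Resampling the bits one at a time shows that $\mathrm{NS}_i(\epsilon)\le2p\epsilon\Gamma_i$.
Integrating \eqref{eq:tail} up to $D=\sqrt n$ gives $\E D_i=\OO(\lambda/\sqrt p+\sqrt{\Gamma_i})$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:first}
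\sum_i\E D_i=\tO\big(n\sqrt{1/p+\Gamma}\big).
\end{equation}

Second, split the candidates into at most $V$ classes according to their rounded distance.
Within a class, let $X$ and $X'$ be the sets of surviving candidates of higher density than $i$, for $z$ and $z^\epsilon$ respectively.
The link can change only if, in some class, $X$ and $X'$ have different first elements.
Over the random tie-breaking order, this has probability $|X\triangle X'|/|X\cup X'|$, as in min-wise hashing \cite{Bro}.
(The probability is zero if both sets are empty.)

For $1\le b\le\lambda+1$, let $L_b$ contain each member of the class independently with probability $2^{-b}$.
Consider the $b$ with $1/4<2^{-b}|X\cup X'|\le1/2$.
With probability at least $|X\triangle X'|/(8|X\cup X'|)$, the set $L_b$ meets $X\cup X'$ in a single element, which lies in $X\triangle X'$.
Then exactly one of $X\cap L_b$ and $X'\cap L_b$ is empty.

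For fixed $L_b$, the condition $X\cap L_b=\emptyset$ is an intersection of the halfspaces \eqref{eq:half}.
Theorem \ref{th:prob}(b) applies to it, by the following standard reduction.
Draw two independent strings from $\mu$, and let uniform selector bits choose between them in each coordinate.
Halfspaces in $z$ are halfspaces in the selectors, and flipping each selector with probability $\epsilon$ produces the pair $(z,z^\epsilon)$.
Summing over $b$ and over the classes, we get $\mathrm{NS}_i(\epsilon)=\OO(V\lambda^{3/2}\sqrt\epsilon)$.
Integrating \eqref{eq:tail} now gives
\begin{equation}\label{eq:second}
\sum_i\E D_i=\tO(nV/\sqrt p).
\end{equation}

Finally, we must tell roots from outliers.
We estimate $\rho_i$ within $t$, for decreasing levels $t$, until its comparison with $\rho_c$ is decided.
A level $t$ below the top is reached only if $|\rho_i-\rho_c|\le4t$.
By Theorem \ref{th:prob}(a), this has probability $\OO(1/(\sqrt pN_t(v)))$, where $v=(\chi_{il})_l$.
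By \eqref{eq:est}, the expected cost is $\tO(\sqrt{n/p})$ per point.

Combining Claims \ref{cl:alg} and \ref{cl:rank} with \eqref{eq:first} and \eqref{eq:second}, we reach our main result.

\begin{claim}[Main result]\label{cl:main}
Take any dataset of $n$ points, any kernel with values in $\{0,\dots,2^q\}$ for $1\le q=n^{o(1)}$, any thresholds and any rounding.
Delete each point independently with a known probability $p\in[1/n,1/2]$.
A quantum algorithm finds all links, roots and outliers of the thinned dataset with probability at least $1-1/n$.
Its expected number of distance queries is at most
\[
q^{\OO(1)}e^{\OO((\ln n)^{2/3})}\;n^{3/2}\,\min\Big\{\frac V{\sqrt p},\ \sqrt{\frac1p+\Gamma}\Big\}.
\]
The algorithm does not need to know $V$ or $\Gamma$.
\end{claim}

Three choices of rounding are worth recording.
With $\varphi$ the identity, the output is the exact DPC of the survivors.
With $\varphi$ constant, we have $V=1$, so the exact roots, outliers and number of clusters cost $n^{3/2+o(1)}/\sqrt p$ queries on every dataset.
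With $\varphi(d)=\lceil d/(\eta\delta_c)\rceil$ and $0<\eta\le1$, we pay a further factor $\OO(1/\eta)$.
Every link then goes to a strictly denser point, at most $\eta\delta_c$ farther away than the true nearest-higher.

\section{Lower bounds}\label{sec:lower}

We construct datasets in which the cluster of a point measures its density against a ruler.
Let $\sigma=\sqrt{pn}$, $1\le V\le\sigma$ and $V'=\max\{1,V-2\}$.
There are $N=2\lceil0.45n\rceil$ \emph{crowd} points and $\lfloor0.05n\rfloor$ \emph{probes}.
The remaining points are divided as evenly as possible among $V'$ types of \emph{marks} and two types of \emph{hubs}.
Each probe has a string in $\{0,1\}^N$, and these strings are the unknown part of the input.

Distinct points are at distance $2$, with the following exceptions.
\begin{itemize}
\item A probe is at distance $1$ from the crowd points selected by its string, and a hub is at distance $1$ from all crowd points.
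\item A mark of type $s$ is at distance $1$ from the first $N/2+100s\lceil\sigma/V'\rceil$ crowd points.
\item A mark of type $s$ is at distance $1.2$ from the hubs of type $s\bmod2$, and at distance $1.3+0.2s/V'$ from all probes.
\end{itemize}
This is a metric, since all non-zero distances lie in $[1,2]$.
We use the step kernel with cutoff $1.1$, and the thresholds $\delta_c=1.6$ and $\rho_c=0$.

Let $N'$ be the number of surviving crowd points.
Let $\theta_s$ be the number of survivors among the first $N/2+100s\lceil\sigma/V'\rceil$ crowd points, for $0\le s\le V'+1$.
By the inequalities of Markov, Chebyshev and Chernoff, the following all hold with probability at least $0.99$:
\begin{itemize}
\item at least $0.02n$ probes survive, as do a mark and a hub of every type;
\item $N'\ge0.4n$, $N-N'=\OO(\sigma^2)$, and $|\theta_s-N'/2|=\OO(\sigma)$ for all $s$;
\item at least half of the types $s$ satisfy $\theta_{s-1}<\theta_s<\theta_{s+1}$.
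\end{itemize}
Suppose that an algorithm succeeds with probability $2/3$ on every dataset.
For any distribution of the strings, we can then fix a $z$ with these properties on which its average error is at most $0.34$.

Consider a surviving probe that selects $u$ surviving crowd points.
Under both distributions used below, all such $u$ exceed $0.15n$, except with exponentially small probability.
The crowd points are then less dense than all other points.
The hubs are roots, and a mark of type $s$ links to a hub of type $s\bmod2$.
The probe links to a mark of the least type $s$ with $\theta_s>u$, and it is a root if there is no such type.

The cluster of the probe thus reveals a value $f(u)\in\{0,1,\text{root}\}$.
We have $f(\theta_s-1)\ne f(\theta_s)$ for $\Omega(V)$ distinct values $\theta_s$.
When $V'=1$, the set of roots already reveals $f(u)$.

\subsection{Quantum algorithms}

Draw the strings independently and uniformly among those with weight within $C\sigma$ of $N/2$, for a large constant $C$.
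Write $w$ for the whole collection.
Call a bit of $w$ \emph{sensitive} if it belongs to a surviving probe, and flipping it changes $f$ and keeps the weight in the allowed window.
Let $\mathrm{sens}(w)$ be the number of sensitive bits.

A uniform string lies in the window with probability $\OO(\sigma/\sqrt n)$.
It has $u=\theta_s$ with probability $\Omega(1/\sqrt n)$.
Given $u=\theta_s$, its weight is within $C\sigma-1$ of $N/2$ with probability at least $1/2$, because only $\OO(\sigma^2)$ crowd points were deleted.
So each surviving probe has $\Omega(n)$ sensitive bits with probability $\Omega(V/\sigma)$.
Since the probes are independent,
\[
\E\,\mathrm{sens}=\Omega(Vn^2/\sigma),\qquad \mathrm{Var}(\mathrm{sens})\le n\,\E\,\mathrm{sens}=o\big((\E\,\mathrm{sens})^2\big).
\]

We apply the adversary method \cite{Amb} to single-bit changes, as in Shi's average sensitivity bound \cite{Shi}.
Let $\psi_w$ be the final state of an algorithm that makes $Q$ queries.
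One query changes the inner product of the states for $w$ and $w\oplus e$ by at most the sum of their probabilities of querying the bit $e$.
Summing over bits and queries,
\[
\E_w\sum_{e\text{ sensitive}}\big(1-|\ip{\psi_w}{\psi_{w\oplus e}}|\big)\le2Q .
\]

Now choose a pair $(w,e)$ uniformly among those with $e$ sensitive.
By the variance bound, both $w$ and $w\oplus e$ are within $o(1)$ of the input distribution in total variation.
Each therefore has average error at most $0.34+o(1)$.
Their correct answers differ, so the average trace distance between their final states is at least $0.3$.
The average of $1-|\ip{\psi_w}{\psi_{w\oplus e}}|$ is then at least $0.3^2/2$.
We conclude that $Q=\Omega(\E\,\mathrm{sens})$.

\subsection{Classical algorithms}

Take $V'=1$, and draw the strings uniformly from $\{0,1\}^N$.
We may assume that the algorithm is deterministic.
Suppose that $P$ probes survive and that it makes at most $PN'/4$ queries.
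For at least half of these probes, it reads at most half of the $N'$ relevant bits.

The bits read from different probes can be generated from independent sequences of fair coins.
By Kolmogorov's inequality, the centred partial sums of such a sequence stay within $10\sqrt{N'}$ with probability at least $0.99$.
So, with probability $1-o(1)$, at least $P/3$ probes have both a partial sum in this range and $N'/2$ unread relevant bits.
Given the transcript, their values of $f$ are independent, and each takes either value with probability bounded away from zero.
The algorithm therefore succeeds with probability $o(1)$.

Together, the two arguments prove the following.

\begin{claim}\label{cl:lower}
Let $1/n\le p\le1/2$.
Consider algorithms that succeed with probability $2/3$, over the deletions and their own randomness, on every metric dataset with the step kernel.
\begin{enumerate}
\item[(a)] Finding the roots of the thinned dataset takes $\Omega(n^{3/2}/\sqrt p)$ quantum queries and $\Omega(n^2)$ classical queries.
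\item[(b)] For $3\le V\le\sqrt{pn}$, finding its clusters takes $\Omega(Vn^{3/2}/\sqrt p)$ quantum queries, even if the distance takes only $V$ non-zero values up to $\delta_c$.
\end{enumerate}
\end{claim}

An algorithm as in Claim \ref{cl:main} can be stopped after ten times its expected cost, so these bounds apply to its expected cost as well.

\section{Conclusions}\label{sec:end}

We have determined, up to a factor $n^{o(1)}$, the quantum query complexity of density peak clustering on arbitrary data after random deletions, for kernels with $n^{o(1)}$-bit values.
It is $n^{3/2}/\sqrt p$ for the centres, and $\min\{n^2,Vn^{3/2}/\sqrt p\}$ for the clusters when $V$ distance values are distinguished.
Neither the height of the forest nor the dimension of the data plays a role.
With unrestricted real distances the assignment can remain quadratic, but for $pn\ge n^{\Omega(1)}$ this happens only if one further deletion changes $n^{1-o(1)}$ links on average.

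These results have two limitations.
The output is exact for the thinned dataset, and on unstable data it may differ from the clustering of the original one.
Also, the bounds count queries, and the subpolynomial factor is too large for them to be practical as they stand.

We leave two questions open.
The first is whether $k$ and $R\sqrt p$ in Claim \ref{cl:rank} can be made polynomial in $q$ and $\log n$.
The second is whether the dependence on $\Gamma$ in Claim \ref{cl:main} is optimal.

\begin{thebibliography}{99}
\bibitem{ABG} E. A\"imeur, G. Brassard and S. Gambs, Quantum clustering algorithms, ICML (2007).
\bibitem{MBO} D. Magano, L. Buffoni and Y. Omar, Quantum density peak clustering, arXiv:2207.10559.
\bibitem{RL} A. Rodriguez and A. Laio, Clustering by fast search and find of density peaks, Science \textbf{344}, 1492 (2014).
\bibitem{SM} G. Sousa and D. Magano, Quantum algorithms for four problems in density peak clustering, arXiv:2610.08498.
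\bibitem{ST} D. Spielman and S.-H. Teng, Smoothed analysis of algorithms, J. ACM \textbf{51}, 385 (2004).
\bibitem{ACG} S. Arunachalam, Y. Chen and A. S. Gilani, Quantum query complexity beyond the worst case, arXiv:2609.35580.
\bibitem{AW} A. Ambainis and R. de Wolf, Average-case quantum query complexity, J. Phys. A \textbf{34}, 6741 (2001).
\bibitem{Naz} F. Nazarov, On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, in \emph{Geometric Aspects of Functional Analysis} (Springer, 2003).
\bibitem{Kane} D. Kane, The average sensitivity of an intersection of half spaces, STOC (2014).
\bibitem{OST} R. O'Donnell, R. Servedio and L.-Y. Tan, Fooling polytopes, arXiv:1808.04035.
\bibitem{Ota} H. Ota, Sharp bounds for near-maximizers of Gaussian processes, arXiv:2611.16233.
\bibitem{Shen} S. Shen, Near-optimal clusters in dependent Gaussian vectors, arXiv:2612.44832.
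\bibitem{DH} C. D\"urr and P. H\o yer, A quantum algorithm for finding the minimum, arXiv:quant-ph/9607014.
\bibitem{BHMT} G. Brassard, P. H\o yer, M. Mosca and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. \textbf{305}, 53 (2002).
\bibitem{Mon} A. Montanaro, Quantum speedup of Monte Carlo methods, Proc. R. Soc. A \textbf{471}, 20150301 (2015).
\bibitem{AG} S. Apers and S. Gribling, Quantum speedups for linear programming via interior point methods, arXiv:2311.03215.
\bibitem{Ess} C.-G. Esseen, On the concentration function of a sum of independent random variables, Z. Wahrsch. Verw. Gebiete \textbf{9}, 290 (1968).
\bibitem{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-Gaussian concentration, Electron. Commun. Probab. \textbf{18} (2013).
\bibitem{AH} D. Amagata and T. Hara, Fast density-peaks clustering: multicore-based parallelization approach, SIGMOD (2021).
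\bibitem{VY} N. Varma and Y. Yoshida, Average sensitivity of graph algorithms, SODA (2021).
\bibitem{CLM} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, Uniform sampling for matrix approximation, ITCS (2015).
\bibitem{ADD} I. Alth\"ofer, G. Das, D. Dobkin, D. Joseph and J. Soares, On sparse spanners of weighted graphs, Discrete Comput. Geom. \textbf{9}, 81 (1993).
\bibitem{Mont} A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).
\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, SODA (2012).
\bibitem{Bro} A. Broder, On the resemblance and containment of documents, Compression and Complexity of Sequences (1997).
\bibitem{Amb} A. Ambainis, Quantum lower bounds by quantum arguments, J. Comput. Syst. Sci. \textbf{64}, 750 (2002).
\bibitem{Shi} Y. Shi, Lower bounds of quantum black-box complexity and degree of approximating polynomials by influence of Boolean variables, Inf. Process. Lett. \textbf{75}, 79 (2000).
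\end{thebibliography}

\end{document}
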